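# Hiding a Query among K Terms Costs Almost as Much as PIR on K Records: Privacy Amplification for Two-Message Lookups

Claude

*Autonomous unpublished manuscript*

***Abstract*—Federated search systems often replace private information retrieval (PIR) with obfuscated or differentially private queries in order to save cost. We determine how much can be saved in two-message lookups between a stateless querier and one honest-but-curious owner. Suppose that no polynomial-size owner can place a uniformly random query term in a list of $K$ candidates with probability above $\delta$, where $K$ and the vocabulary size $n$ are polynomially related to the security parameter. If $\delta=o(1)$, we compile the scheme into fully private retrieval from $K$ records. The compiler uses public random seeds and no further assumption. It increases communication and the owner's online time and storage by a factor $K^{o(1)}$. Thus revealing a bucket and running PIR inside it is optimal in online cost up to this factor, whatever cryptography is used. For any constant $\delta<1$, answers of $K^\rho$ bits yield PIR with communication $N^{\rho/(1-\delta)+\xi}$, for every $\xi>0$ and every large enough constant power $N$ of $K$. For any number of rounds, differential privacy with constant $\epsilon$ and a negligible additive term yields PIR on $n^{1-\xi}$ records with polylogarithmic overhead.**

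## I. Introduction

In cross-silo federated learning to rank, a query and a document may belong to different companies. Generating their features requires one party to look up a term in the data of another, without disclosing the term. PIR [2], [3] does this with full query privacy, but it is expensive. Wang, Tong, Shi and Xu [1] therefore mix the hashes of the real term with those of decoys. Their premise is that a controlled loss of privacy can be traded for efficiency. Differentially private retrieval [4], [5] rests on the same premise.

One such trade is always available. The querier can reveal a bucket of $K$ terms containing its own, and run PIR inside the bucket. The question is whether any form of obfuscation does substantially better. Earlier work rules this out against unbounded owners [7] and for unencoded storage [6]. Those bounds do not apply once obfuscation is combined with encryption and preprocessing, since even full PIR can then be far cheaper than $K$ [9].

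In this paper, we answer the question for two-message schemes by a reduction: any cheap obfuscated lookup can be converted into an almost equally cheap PIR. The model, given in Sec. III, has a stateless querier, a non-uniform honest-but-curious owner, and polynomially related parameters. Call a scheme *$(K,\delta)$-hiding* if an efficient owner's list of $K$ candidates contains a uniformly random query term with probability at most $\delta$. Our contributions are as follows.

- We compile every two-message $(K,o(1))$-hiding scheme into PIR on $K$ records with overhead $K^{o(1)}$ (Theorem 1). The vocabulary may be much larger than $K$, so the scheme may leak most bits of every query. Bucketing is therefore near-optimal for guessing probability and for differential privacy (Corollary 1).
- We amplify two-message schemes that fail to hide the term with any constant probability $\delta<1$ (Theorem 2). In particular, PIR with distinguishing advantage $0.99$ and answers of fixed polynomial length implies PIR with negligible advantage and communication $N^\xi$ on large tables (Corollary 2).
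- When $\delta$ is a small enough inverse power of $\log n$, we make the overhead polylogarithmic at the price of a slightly smaller table. We also handle any number of rounds, obtaining $n^{1-\xi}$ records with overhead $(n/K)\,\mathrm{polylog}\,n$ (Theorem 3).

Sec. II discusses earlier work and Sec. III gives the definitions. Sec. IV presents the main compiler, and Sec. V extends it. Sec. VI derives the consequences, and Sec. VII concludes.

## II. Related Work

Three lines of research are relevant.

**Retrieval with Relaxed Privacy.** Toledo et al. [4] study differentially private retrieval, and Albab et al. [5] obtain savings using several servers and large batches. For one server, Patel, Persiano and Yeo [6] prove that $\Omega(n/e^\epsilon)$ records must be touched in the balls-and-bins model. Lin et al. [7] find the exact download–leakage tradeoff against an unbounded server, where bucketing is optimal. These two results are the closest to ours. Theorem 1 is their counterpart for arbitrary encodings and computational privacy. Hoover, Persiano and Yeo [8] prove lower bounds for PIR with preprocessing that tolerate a small constant privacy error. Their bounds concern schemes that use cryptography as a black box, whereas we place no restriction on the inside of the given scheme.

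**Security Amplification.** Meier and Przydatek [10] combine two PIR candidates by nesting them, using the recursion of [3]. Nesting also appears in the amplification of functional encryption [11]. Applebaum, Bitansky and Geier [12] show that a broad class of combiners are amplifiers. For PIR, the obstacle is cost. Nesting multiplies answer lengths, so in general only constant depth is affordable, and a constant leak then remains constant. We know of no earlier general compiler that makes the leak negligible at subpolynomial overhead.

**Tools.** Lemma 1 adapts the boosting arguments that relate unpredictability to pseudoentropy [14], [15]. Lemma 3 is a form of the leftover hash lemma [16]. Retrieval along random curves goes back to [17] and [2]. The use of derivatives comes from Woodruff and Yekhanin [18] and from multiplicity codes [19], [20]. Iterating a gadget to reduce leakage is familiar from private circuits [13]. Hiding a query among random ones is used in [4] and [21]. Our main new ingredient is a sequence of sharing steps that square the leak while their costs, measured in the exponent, form geometric series.

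## III. Problem Statement

### A. Cross-Party Lookups

Let $\lambda$ be the security parameter. All other parameters are efficiently computable functions of $\lambda$. We assume
$$\lambda^{\Omega(1)}\le K\le n\le\lambda^{O(1)},$$
with $n$ a power of two. Logarithms are binary. Adversaries are non-uniform and honest-but-curious. A statement about *every efficient circuit* means that, for each polynomial $\sigma$ and all large $\lambda$, it holds for all circuits of size $\sigma(\lambda)$.

**Definition 1** (Lookup Scheme). *A lookup scheme on $n$ cells is a probabilistic polynomial-time protocol between a querier holding $r\in[n]$ and an owner holding a table $T\in\{0,1\}^n$. For every $T$ and $r$, the querier outputs $T[r]$ except with negligible probability. A* noisy *scheme may instead err with probability $1/3$.*

The querier keeps no state between lookups. The owner may preprocess $T$ deterministically. Its *view* consists of its coins and the messages it receives.

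A *two-message* scheme has one query and one answer, both of fixed length, and we take the view to be the query. The query does not depend on the table. **One query can therefore be answered on many tables without further leakage.**

The operations of [1] contain this problem. Suppose a term frequency protocol has error at most $\tau$, with probability $2/3$, on all documents whose counts lie in $\{0,2\tau+1\}$. It is then a noisy lookup scheme. So is a reverse top-1 protocol that is correct with probability $2/3$ on all pairs of documents $d_0,d_1$: put term $r$ in $d_{T[r]}$ only.

### B. Query Privacy and Overhead

**Definition 2** (Hiding and PIR). *A scheme is $(K,\delta)$-hiding if, for every table and every efficient circuit $S$ that outputs at most $K$ indices,*
$$\Pr[r\in S(V)]\le\delta,$$
*where $r$ is uniform and $V$ is the resulting view. A scheme is a PIR if, for every table, efficient circuits distinguish the views for any two indices with only negligible advantage.*

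Two common guarantees imply hiding.

- *Guessing probability.* If no efficient circuit guesses a uniform $r$ with probability above $1/G$, the scheme is $(K,K/G)$-hiding. Indeed, each position of the list is a guess.
- *Differential privacy (DP).* Call a scheme $(\epsilon,\delta_0)$-DP if $\Pr[A(V_r)=1]\le e^\epsilon\Pr[A(V_{r'})=1]+\delta_0$ for all tables, all indices $r,r'$ and all efficient $A$. Here $V_r$ is the view for index $r$. Such a scheme is $(K,e^\epsilon K/n+\delta_0)$-hiding. To see this, fix $r'$, apply the inequality to the test "$r\in S(\cdot)$", and average over $r$.

**Definition 3** (Overhead). *A compiler has overhead $R$ if a new lookup runs each party's procedure in the given scheme at most $R$ times and sends no other messages. The runs use at most $R$ tables. These are computed in polynomial time from the new table and at most $R$ public random seeds of $\log n$ bits each.*

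The tables can be preprocessed once. Upload, download, and the owner's online time and storage then grow by a factor of at most $R$. If only communication matters, the querier can send the seeds with its query, and no setup is needed.

## IV. From Obfuscated Queries to Full Privacy

### A. Preliminaries

A *channel* $Q$ assigns a distribution $Q_r$ to each index $r$. Write $\bar Q=\mathbb E_rQ_r$ for uniform $r$, and define
$$\mathrm{bias}(Q)=\mathbb E_r\|Q_r-\bar Q\|_1 .$$
By the triangle inequality, for every distribution $P$,
$$\mathrm{bias}(Q)\le 2\,\mathbb E_r\|Q_r-P\|_1. \tag{1}$$
In particular, if several channels are run independently on the same index, the joint bias is at most twice the sum of their biases.

A channel is *statistically* $(K,\delta)$-hiding if Definition 2 holds for all list functions, efficient or not. Let $p(r\mid v)$ be the posterior of a uniform index. Call $(r,v)$ *heavy* if $p(r\mid v)>1/K$, and *light* otherwise. Each $v$ has fewer than $K$ heavy indices, so statistical hiding gives
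$$\Pr[(r,V)\text{ is heavy}]\le\delta. \tag{2}$$

The next two lemmas let us treat a computationally hiding scheme as a statistically hiding one.

**Lemma 1.** *Let a scheme be $(K,\delta)$-hiding, and let $\sigma$ be a polynomial. For all large $\lambda$ and every table, the channel $Q$ of views has a statistically $(K,\delta+1/\sigma)$-hiding model $Q^*$ with the following property. For every $r$, circuits of size $\sigma$ distinguish $Q_r$ from $Q^*_r$ with advantage at most $1/\sigma$.*

*Proof.* Let $r$ be uniform, $V\sim Q_r$, and $\eta=1/(2n\sigma)$. We maintain integer scores $w(v,r)$, initially zero. They define a distribution $p^*(r\mid v)\propto\exp(4\eta\,w(v,r))$ and a variable $r^*\sim p^*(\cdot\mid V)$. Let $S(v)$ list the $K$ indices of highest score, with ties broken in order.

The admissible tests $f(v,r)$ are:

- the functions $\mathbf 1[r=r_0]A(v)$ and their complements, where $r_0\in[n]$ and $A$ is a circuit of size $\sigma$ or the constant 1;
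- the function $\mathbf 1[r\notin S(v)]$.

While some admissible test satisfies $\mathbb Ef(V,r)-\mathbb Ef(V,r^*)>\eta$, add it to $w$. The potential $\mathbb E[-\ln p^*(r\mid V)]$ starts at $\ln n$ and is nonnegative. By Hoeffding's lemma, one update changes it by
$$-4\eta\,\mathbb Ef(V,r)+\mathbb E\ln\mathbb E\big[e^{4\eta f(V,r^*)}\mid V\big]\le-4\eta^2+\frac{(4\eta)^2}{8}=-2\eta^2 .$$
So there are at most $\ln n/(2\eta^2)$ updates. Each adds $\mathrm{poly}(n,\sigma)$ gates to a circuit that computes all $n$ scores from $v$. The final $S$ is thus efficient, and $\Pr[r\in S(V)]\le\delta$. The last test then gives $\Pr[r^*\in S(V)]\le\delta+\eta$. No other list of $K$ indices does better for $r^*$.

Let $\pi$ be the law of $r^*$. The other tests give $|\pi(r_0)-1/n|\le\eta$, so $\pi(r_0)>0$. Let $Q^*_{r_0}$ be the law of $V$ given $r^*=r_0$. For $A$ of size $\sigma$, the acceptance probabilities satisfy
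$$|Q_{r_0}(A)/n-\pi(r_0)Q^*_{r_0}(A)|\le\eta .$$
Hence $|Q_{r_0}(A)-Q^*_{r_0}(A)|\le2n\eta=1/\sigma$. Finally, replacing $\pi$ by the uniform distribution changes any probability by at most $n\eta$. So $Q^*$ is statistically hiding with parameter $\delta+\eta+n\eta\le\delta+1/\sigma$. □

**Lemma 2.** *Suppose an experiment samples side information and $R$ indices, and then runs independent lookups for those indices. The tables are fixed unless the scheme has two messages. Replacing all views by samples from their models changes the acceptance probability of a size-$\sigma$ circuit by at most $R/\sigma$, even if the circuit sees the indices.*

*Proof.* Replace one view at a time. In each step, fix the side information, the indices and all other views as constants of the circuit, and apply Lemma 1. □

We use these lemmas as follows. Suppose a compiler has polynomial overhead. Suppose also that, on all statistically $(K,2\delta)$-hiding channels, the views it produces for any two indices are within a negligible distance $\mu$. Then it turns every $(K,\delta)$-hiding scheme into a PIR. Indeed, $\delta\ge K/n$, so $\delta+1/\sigma\le2\delta$ for all large polynomials $\sigma$. For each such $\sigma$, the real advantage is eventually at most $\mu+2R/\sigma$.

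### B. Method

The compiler uses two transformations of two-message schemes.

**Hash$(M)$** produces a scheme on $M=2^b\le n$ cells. Identify $[n]$ with the field of size $n$. For a uniform nonzero seed $\alpha$, let $h_\alpha(r)$ be the first $b$ bits of $\alpha r$. To read cell $z$ of a table $D$, the querier picks a uniform $r\in h_\alpha^{-1}(z)$ and looks it up in the table $D\circ h_\alpha$. Different queries within one compiled lookup use independent seeds.

**Share$(B,t)$**, for powers of two $B,t\ge2$, turns a scheme on $M=2^b$ cells into another scheme on $M$ cells. Set
$$k=tB,\qquad q=2tB,\qquad m=\lfloor b/\log q\rfloor,\qquad s=m .$$
We use it only when $m\ge1$. Fix a set $H\subseteq\mathbb F_q$ of size $B$ and distinct nonzero points $x_1,\dots,x_k\in\mathbb F_q$.

- **Step 1: Table Construction.** The owner splits its table into blocks of $B^m$ cells, each indexed by $H^m$. It extends each block to a polynomial $f$ on $\mathbb F_q^m$ of degree below $B$ in each variable. Let $F_z(Y)$ be the part of $f(z+Y)$ of total degree below $s$. For every block and every bit position in the coefficient list of $F_z$, the owner builds a table of $M$ cells. A cell is indexed by $z\in\mathbb F_q^m$ and $b-m\log q$ padding bits, and holds that bit of $F_z$.
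- **Step 2: Querying.** Let $i\in H^m$ be the position of the desired cell in its block. The querier picks uniform $v_1,\dots,v_t\in\mathbb F_q^m$ and sets
$$\varphi(X)=i+v_1X+\dots+v_tX^t,\qquad z_j=\varphi(x_j).$$
It pads each $z_j$ with fresh random bits and sends one query for it. The owner answers each of the $k$ queries on all tables.
- **Step 3: Recovery.** The querier decodes $F_{z_1},\dots,F_{z_k}$ for its block and recovers $f(i)$ by Lemma 5 below.

A single sharing step does not suffice. Our bound on its leak is useful only when $B$ is smaller than the inverse of the current bias. A negligible leak then needs a large $t$, and the factor $(2t)^m$ in the cost becomes too large. We therefore keep $t=4$ while $B$ grows, and use a large $t$ only at the end. Put $\Lambda=\sqrt{\log K\,\log\log K}$.

**Algorithm 1: Amplify**

```
input : a two-message (K, δ)-hiding scheme Π
L ← largest power of two ≤ min{ log(1/(6δ)), Λ }
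M ← largest power of two ≤ K · 2^(−2L−4)
Π ← Hash(M) applied to Π
while L < Λ do
    Π ← Share(2^(L/4), 4) applied to Π
    L ← 2L
t ← least power of two ≥ log K
Π ← Share(2^(L/4), t) applied to Π
return Π, with its query answered on each of ⌈K/M⌉ blocks
```

### C. Theoretical Analysis on Privacy and Cost

**Lemma 3.** *Applied to a statistically $(K,\delta)$-hiding channel, Hash$(M)$ gives a channel $z\mapsto(\alpha,V)$ of bias at most $2\delta+\sqrt{M/K}$.*

*Proof.* All fibers of $h_\alpha$ have the same size. For uniform $z$, the index $r$ is therefore uniform and independent of $\alpha$. The bias equals $\mathbb E_{\alpha,V}\|h_\alpha(p(\cdot\mid V))-U\|_1$, where $U$ is uniform on $M$ points.

Split $p(\cdot\mid v)$ into a heavy part of mass $\omega$ and a light part $\mu$ of mass $1-\omega$. The heavy part contributes at most $2\omega$, and $\mathbb E\omega\le\delta$ by (2). Distinct indices collide with probability at most $1/M$, so
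$$\mathbb E_\alpha\|h_\alpha(\mu)-(1-\omega)U\|_2^2=\mathbb E_\alpha\|h_\alpha(\mu)\|_2^2-\frac{(1-\omega)^2}{M}\le\|\mu\|_2^2\le\frac1K .$$
By Cauchy–Schwarz, the light part contributes at most $\sqrt{M/K}$. □

**Lemma 4.** *Let $Q$ have bias at most $\Delta$. Let $z_1,\dots,z_k$ be indices of which any $t\le k$ are independent and uniform. Then*
$$\big\|\mathbb E[Q_{z_1}\otimes\dots\otimes Q_{z_k}]-\bar Q^{\otimes k}\big\|_1\le\binom kt\Delta^t\le(3k\Delta/t)^t .$$

*Proof.* Write $Q_z=\bar Q+W_z$, so that $\mathbb E_zW_z=0$. Expand the product according to the set $J\subseteq[k]$ of positions that take the factor $W_{z_j}$. The empty set gives $\bar Q^{\otimes k}$. Terms with $1\le|J|<t$ have expectation zero.

Group the remaining terms by the set $I$ of the $t$ smallest elements of $J$. A group sums to a single tensor product, whose $j$-th factor is

- $W_{z_j}$ if $j\in I$;
- $\bar Q$ if $j\notin I$ and $j<\max I$;
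- $Q_{z_j}$ if $j>\max I$.

Its norm is $\prod_{j\in I}\|W_{z_j}\|_1$, which has expectation at most $\Delta^t$. There are $\binom kt\le(3k/t)^t$ groups. □

**Lemma 5.** *Steps 1–3 can be carried out for any parameters with $q>k\ge t$, $q\ge B$ and $ks\ge tmB$. Any $t$ of the padded indices are independent and uniform. The value $f(i)$ is efficiently computable from $\varphi$ and $F_{z_1},\dots,F_{z_k}$.*

*Proof.* For any $t$ distinct nonzero points $x_j$, the matrix $(x_j^l)_{1\le l\le t}$ is invertible. This proves the claim about the indices.

Every coordinate of $\varphi(X)-z_j$ is divisible by $X-x_j$. Therefore
$$f(\varphi(X))\equiv F_{z_j}(\varphi(X)-z_j)\pmod{(X-x_j)^s}.$$
The degree of $f\circ\varphi$ is at most $tm(B-1)<ks$. Chinese remaindering recovers this polynomial, and its value at zero is $f(i)$. □

**Lemma 6.** *Share$(B,t)$ has overhead at most $q^3(8t)^m$. If the old channel has bias at most $\Delta$, then the new view for every index is within $\ell_1$ distance $(3B\Delta)^t$ of one fixed distribution.*

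*Proof.* The number of blocks is $M/B^m\le q(2t)^m$. Each $F_z$ has $\binom{2m-1}{m}\le4^m$ coefficients of $\log q$ bits. Every table is used for $k$ queries, and $k\log q\le q^2$. Multiplying gives the overhead. The distance bound follows from Lemmas 4 and 5, since $k/t=B$. □

**Theorem 1.** *Every two-message $(K,\delta)$-hiding lookup scheme with $\delta\le2^{-11}$ compiles into a two-message PIR on $K$ cells with overhead*
$$R=K^{O(1/\log(1/\delta))}\cdot2^{O(\sqrt{\log K\log\log K})}.$$
*The implied constants are absolute. In particular, $R=K^{o(1)}$ whenever $\delta=o(1)$. For noisy schemes, the same holds with $\delta'=2\delta\lceil\log K\rceil^2$ in place of $\delta$, both in the condition $\delta\le2^{-11}$ and in the formula for $R$.*

*Proof.* We analyze Algorithm 1 on a statistically $(K,2\delta)$-hiding channel. Let $L_0$ be the initial value of $L$. For large $\lambda$ we have $L_0\ge8$. Also $b=\log K-O(\Lambda)$, and $\log q=O(\Lambda)$ in every step, so $m\ge1$ throughout.

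*Privacy.* We claim that the bias is at most $2^{-L}$ whenever the loop condition is tested. Initially, Lemma 3 bounds it by
$$4\delta+2^{-L_0-2}\le\left(\tfrac23+\tfrac14\right)2^{-L_0}.$$
By Lemma 6 and (1), one iteration turns a bound of $2^{-L}$ into
$$2\,(3\cdot2^{L/4}\cdot2^{-L})^4=162\cdot2^{-3L}\le2^{-2L}.$$
This proves the claim. The loop ends with $\Lambda\le L<2\Lambda$. After the last sharing step, every view is within
$$(3\cdot2^{-3L/4})^t=K^{-\Omega(\Lambda)}$$
of a fixed distribution. This distance is negligible.

*Cost.* Overheads multiply. In an iteration of the loop, $\log q=L/4+3$ and $m\le4b/L$. By Lemma 6, the logarithm of its overhead is at most
$$3L/4+9+20b/L .$$
Since $L$ doubles from $L_0$ and stays below $\Lambda$, these terms sum to at most $40b/L_0+O(\Lambda)$. The last sharing step contributes at most
$$3\log(2t\cdot2^{L/4})+(4b/L)\log(8t)=O(\Lambda).$$
The final split contributes $\log\lceil K/M\rceil=O(\Lambda)$. As $L_0\ge\frac12\min\{\log(1/(6\delta)),\Lambda\}$, we obtain
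$$\log R=O\big(\log K/\log(1/\delta)+\Lambda\big).$$
In particular $R$ is polynomial, so Lemmas 1 and 2 give privacy for the real scheme.

*Correctness.* Given the seeds and the indices, the coins of each original query are independent of the tables on which it is answered. A union bound over the $R$ answers gives negligible error.

*Noisy schemes.* Repeat the hashed lookup $g=\lceil\log K\rceil^2$ times independently, and take the majority. The error becomes negligible, and the bias grows by a factor of at most $2g$. Define $L_0$ from $\delta'=2g\delta$, and divide the upper bound on $M$ by $4g^2$. The initial bias is then at most $4\delta'+2^{-L_0-2}$. The rest of the proof is unchanged, and the extra polylogarithmic factors are absorbed in $2^{O(\Lambda)}$. □

## V. Large Leaks and Interactive Lookups

### A. Any Constant Leak

We now let the owner's list succeed with any constant probability below one. We first reduce this probability to a small constant by nesting [3], [10], and then apply Theorem 1.

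For a two-message scheme $\Pi$ with $c$-bit answers, define $\Pi^a$ on tables indexed by $[n]^a$. The querier sends independent queries for $r_1,\dots,r_a$. For every value of the last $a-1$ coordinates, the owner answers the first query on the corresponding $n$ cells. The bits of these answers form $c$ tables indexed by $[n]^{a-1}$. The owner answers the remaining queries on each of them recursively, and the querier decodes in reverse order. For constant $a$, this is a lookup scheme with $c^a$-bit answers.

**Theorem 2.** *Let a two-message lookup scheme be $(K,\delta)$-hiding and have answers of at most $K^\rho$ bits, for constants $\delta<1$ and $\rho>0$. For every $\xi>0$ and every sufficiently large integer constant $A$, there is a two-message PIR on $N=K^A$ cells with total communication at most*
$$N^{\rho/(1-\delta)+\xi}.$$

*Proof.* Put $\gamma=1-\delta$. Fix a constant $0<\theta<\gamma/3$, and let $a=\lceil A/(\gamma-3\theta)\rceil$. We claim that $\Pi^a$ is $(N,2e^{-2\theta^2a})$-hiding.

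Consider an efficient list circuit. Choose a polynomial $\sigma\ge\lambda$ that bounds the size of the test of whether its list contains $(r_1,\dots,r_a)$. Replace the $a$ queries by their models. By Lemma 2, this changes the success probability by at most $a/\sigma$.

The pairs $(r_j,V_j)$ are independent. By (2), each is light with probability at least $\gamma-1/\sigma\ge\gamma-\theta$. By Hoeffding's inequality, at least $(\gamma-2\theta)a$ of them are light, except with probability $e^{-2\theta^2a}$.

The posterior is a product distribution. A tuple with that many light coordinates thus has posterior probability at most $K^{-(\gamma-2\theta)a}$. Since $N\le K^{(\gamma-3\theta)a}$, such tuples contribute at most $K^{-\theta a}$ to any list of size $N$. For large $\lambda$, the real success probability is therefore at most
$$e^{-2\theta^2a}+K^{-\theta a}+a/\sigma\le2e^{-2\theta^2a}.$$

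For large $A$, Theorem 1 now applies to $\Pi^a$, with overhead $N^{O(1/(\theta^2a))+o(1)}$. An answer of $\Pi^a$ has at most $K^{\rho a}\le N^{\rho/(\gamma-3\theta)+\rho/A}$ bits. A query and its seed have $a\cdot K^{O(1)}=N^{O(1/A)}$ bits. Taking first $\theta$ small and then $A$ large proves the theorem. □

### B. Polylogarithmic Overhead and Many Rounds

In an interactive scheme, the leak may depend on the table, and hence on a hash seed used to build it. We therefore replace hashing with decoys. **Decoy$(d)$** runs $d$ independent lookups on the same table. One of them, at a uniformly random position, uses the real index. The others use independent uniform indices.

**Lemma 7.** *Applied to a statistically $(K,\delta)$-hiding channel, Decoy$(d)$ gives bias at most $2\delta+\sqrt{n/(Kd)}$.*

*Proof.* The mean of the new channel is $\bar Q^{\otimes d}$. Relative to it, the view for index $z$ has density $\frac1d\sum_j\psi_z(v_j)$, where $\psi_z(v)=n\,p(z\mid v)$ has mean one under $\bar Q$.

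Split $\psi_z=\psi'_z+\psi''_z$ into its light and heavy parts. Since $0\le\psi'_z\le n/K$ and $\mathbb E\psi'_z\le1$, the variance of $\psi'_z$ is at most $n/K$. Its empirical average thus has mean absolute deviation at most $\sqrt{n/(Kd)}$. The corresponding deviation for $\psi''_z$ is at most $2\,\mathbb E\psi''_z$. Averaged over $z$, this is at most $2\delta$ by (2). □

**Theorem 3.** *Fix $0<\xi<1$. Let a possibly noisy lookup scheme be $(K,\delta)$-hiding with $\delta\le(\log n)^{-8/\xi-5}$.*

*(a) If it has two messages, it compiles into a two-message PIR on at least $K^{1-\xi}$ cells with overhead $(\log n)^{O(1/\xi)}$.*

*(b) For any number of rounds, it compiles into a PIR on at least $n^{1-\xi}$ cells with overhead $(n/K)(\log n)^{O(1/\xi)}$. No seeds are used.*

*Proof.* Put $\nu=\log n$, and let $B$ be the least power of two that is at least $\nu^{8/\xi}$. Set $t=\nu^2$ and $k=t\nu B$. Let $q$ be the least power of two above $k$, and put
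$$\beta=\frac{1}{12\,\nu^3B\log q}.$$
For large $\lambda$ we have $\delta\le\beta/8$. As before, we work with statistically $(K,2\delta)$-hiding channels.

We first build an inner scheme on $M$ cells. In case (a), use Hash$(M)$, where $M$ is the largest power of two not exceeding $K\beta^2/4$. In case (b), use Decoy$(\lceil4n/(K\beta^2)\rceil)$, with $M=n$. By Lemmas 3 and 7, the inner scheme has bias at most $\beta$ on every table.

Now perform Steps 1–3 with one block, $m=\lfloor\log M/\log q\rfloor$ and $s=1$. Lemma 5 applies because $m\le\nu$. Here $F_z$ is just the value $f(z)$. Retrieve each of its $\log q$ bits by the majority of $\nu^2$ independent inner lookups. No query is reused, and the error is negligible.

All lookups for one padded index $z_j$ together form a channel of bias at most
$$2\nu^2\beta\log q=\frac1{6\nu B}.$$
By Lemma 4, the complete view is within $2^{-\nu^2}$ of a distribution that does not depend on the desired cell. Lemmas 1 and 2 then give privacy.

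There are $k\nu^2\log q$ inner lookups, which gives the stated overheads. Finally, $q\le\nu^4B$ implies $\log B/\log q\ge1-\xi/2$. The number of cells is therefore $B^m\ge(M/q)^{1-\xi/2}$. For large $\lambda$, this is at least $K^{1-\xi}$ in case (a) and at least $n^{1-\xi}$ in case (b). □

## VI. Consequences for Federated Search

### A. Optimality of Bucketing

**Corollary 1.** *Let $G\ge\lambda^{\Omega(1)}$ be a power of two with $G\le n$. Suppose that a possibly noisy two-message scheme on $n$ cells satisfies one of the following conditions:*

*(i) its guessing probability is at most $1/G$;*

*(ii) it is $(\epsilon,\delta_0)$-DP with $e^\epsilon\le n/G$ and $\delta_0=o(1/\log^2n)$.*

*Then it compiles into a PIR on $G$ cells with overhead $G^{o(1)}$. If its error is negligible, $\delta_0=o(1)$ suffices in (ii).*

*Conversely, one execution of a PIR on $G$ cells, with $\log n$ extra bits, gives a scheme on $n$ cells with guessing probability $1/G+\mathrm{negl}$. At the same cost, it gives a noisy $(\epsilon,\mathrm{negl})$-DP scheme with $e^\epsilon\le4n/G$.*

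*Proof.* Take $K=\lfloor G\cdot2^{-\sqrt{\log G}}\rfloor$. By Sec. III-B, the scheme is $(K,2^{-\sqrt{\log G}}+\delta_0)$-hiding, with $\delta_0=0$ in case (i). Apply Theorem 1 and answer the query on $\lceil G/K\rceil$ blocks.

For the converse, split the table into $n/G$ buckets. The querier names its bucket and runs PIR inside it. For DP, it names its own bucket with probability $3/4$, and a uniformly random bucket otherwise. The likelihood ratios of the named bucket are then at most $3n/G+1\le4n/G$. □

Thus the best communication and online time at either level of privacy equal those of PIR on $G$ cells, up to a factor $G^{o(1)}$. This holds whatever the true cost of PIR turns out to be.

### B. Amplification of Weak PIR

**Corollary 2.** *Fix a constant $\delta_0<1$ and a polynomial $c(\lambda)$. Suppose that for every polynomially bounded $n$ there is a two-message lookup scheme with $c(\lambda)$-bit answers, in which efficient circuits distinguish any two indices with advantage at most $\delta_0$. Then, for every $\xi>0$ and every sufficiently large constant $d$, there is a two-message PIR on $N=\lambda^d$ cells with communication at most $N^\xi$.*

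*Proof.* Each scheme is $(0,\delta_0)$-DP. It is therefore $(K,\delta)$-hiding with $K=\lfloor(1-\delta_0)n/2\rfloor$ and $\delta=(1+\delta_0)/2$. Put $\rho=(1-\delta)\xi/4$, and choose $n=\Theta(\lambda^{d'})$ with $d'$ so large that $c\le K^\rho$. For large $d$, there is a large constant $A$ with $N\le K^A\le N^2$. Theorem 2 gives communication $(K^A)^{\xi/2}\le N^\xi$. □

### C. Assumptions and Preprocessing

Di Crescenzo, Malkin and Ostrovsky [22] show that a single-server PIR in which the owner sends fewer bits than the table contains implies oblivious transfer. Hence a scheme satisfying (i) or (ii) of Corollary 1, with answers of $G^{1-\Omega(1)}$ bits, implies oblivious transfer.

Next, consider an $(\epsilon,\mathrm{negl})$-DP scheme with any number of rounds and $n/e^\epsilon\ge\lambda^{\Omega(1)}$. Apply Theorem 3(b) with $K=\lfloor\frac12ne^{-\epsilon}(\log n)^{-8/\xi-5}\rfloor$. This gives PIR on $n^{1-\xi}$ cells with overhead $e^\epsilon(\log n)^{O(1/\xi)}$.

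For constant $\epsilon$, a DP lookup with online owner time $\mathrm{poly}(\lambda,\log n)$ therefore yields full PIR with such online time. The latter is known as doubly efficient PIR, and was first constructed from Ring-LWE in [9]. Relaxing it to differential privacy cannot weaken the assumptions it needs.

## VII. Conclusion

For two-message lookups, hiding a term among $K$ candidates with failure probability $o(1)$ is as costly as PIR on $K$ records, up to a factor $K^{o(1)}$. Even a scheme that hides the term only with constant probability can be made fully private with sublinear communication, provided its answers are short enough.

These results are asymptotic, and the compilers are not meant for deployment. They leave room for constant-factor gains, and they do not cover queriers with stored hints or anonymity among many users. Two questions remain open. One is whether the $K^{o(1)}$ overhead extends to interactive schemes when $K$ is much smaller than $n$. The other is whether the exponent $\rho/(1-\delta)$ in Theorem 2 is optimal.
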